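\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\textsc{Non-overlapping coincidences are sub-Poissonian:\\ detection of dependence patterns at any level}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

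\begin{abstract}
The synchrony of $L$ spike trains can be measured by the largest number of delayed coincidences that can be formed without using any spike twice. The statistical study of this count was left open by \citet{CL}. Our main result is that, for independent Poisson or Bernoulli trains, the count is smaller in the convex order than the Poisson variable with the same mean. This holds for every number of neurons, every delay and all time-varying firing rates. It follows from a sharp inequality between consecutive tail probabilities. The Poisson comparison also holds conditionally on the spike times pooled over trials, which eliminates the unknown rates. Hence the Poisson p-value of the Unitary Events method, applied to this count and multiplied by $e$, is valid in continuous time for every sample size and at every level. Exponentially many patterns and time windows can therefore be tested simultaneously. Finally, the control of the false positive rate is extended to neurons with refractory periods or bursts.
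\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A multi-electrode recording gives, for each neuron, the sequence of times at which it fires, called its spike train. When several neurons fire within a few milliseconds of one another more often than their rates explain, they are suspected of forming a cell assembly. The Unitary Events (UE) method \citep{Grun2002} turns this idea into a test: time is cut into bins, and the number of bins in which the neurons fire together is compared with a Poisson distribution. Because binning misses many coincidences \citep{Grun1999}, \citet{TM} studied a delayed coincidence count in continuous time for two neurons. \citet{CL} extended it to $L\geq2$ neurons and obtained an asymptotically Gaussian test for homogeneous Poisson trains.

Three problems are left open in that last article. The first is the study of the \emph{non-overlapping} count of \citet{BP} and \citet{PB}, in which each spike is used at most once. This count is the value of an optimization problem, so the moment formulas for sums over a Poisson process do not apply to it. The second is that the Gaussian test returns too many very small p-values, which rules out a scan over many subsets of neurons and many time windows. The third is to give guarantees for trains that are not homogeneous Poisson processes, in particular in the presence of refractory periods.

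The present article addresses the three problems by means of one inequality. It implies that the non-overlapping count is never more variable than a Poisson variable with the same mean. This is to be expected when coincidences are rare and isolated. We prove that it also holds when they compete for the same spikes, with no error term and no constant depending on $L$.

Section \ref{sec:notions} defines the counts and reviews the tools that were available. Section \ref{sec:study} states the inequality, derives a test and bounds its false and true positive rates. Section \ref{sec:nonpoisson} treats trains with memory and multiple testing. The proofs are gathered in Section \ref{sec:proofs}.

\section{Notions of coincidence and earlier approaches}\label{sec:notions}

\subsection{Two ways of counting}

Fix a pattern of $L\geq2$ neurons, numbered $1,\dots,L$, with spike trains $N_1,\dots,N_L$ on a window $[a,b]$. For a delay $\delta>0$, let
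\[
\cC_\delta=\{x\in[a,b]^L:\ \max_l x_l-\min_l x_l\leq\delta\}.
\]
More generally, $\cC$ denotes any Borel subset of $[a,b]^L$ that is \emph{stable under coordinatewise minimum and maximum}. Every set defined by constraints $x_i-x_j\leq d_{ij}$ has this property. Thus $\cC$ may describe synchrony, synchrony after prescribed lags, or a firing sequence with bounded gaps.

\begin{defin}
A coincidence is a choice of one spike in each train such that the vector of the $L$ spike times belongs to $\cC$. The delayed coincidence count $X$ is the number of coincidences. The non-overlapping coincidence count $Y$ is the largest size of a family of coincidences no two of which share a spike.
\end{defin}

Adding a spike increases $Y$ by $0$ or $1$. For $\cC_\delta$, the count $Y$ is computed greedily in one pass \citep{PB}. Look at the first remaining spike of each train. If these spikes form a coincidence, count it and delete all of them; otherwise, delete the earliest one.

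No Poisson bound can hold for $X$. For $\cC_\delta$ and independent homogeneous Poisson trains, $\Var(X)>\E[X]$ \citep[Theorem 3.1]{CL}. In fact $\E[e^{tX}]=\infty$ for all $t>0$: every neuron fires $j$ times in a given interval of length $\delta$ with probability $e^{-O(j\log j)}$, and then $X\geq j^L$.

\subsection{Earlier approaches}

In practice, the significance of a pattern is assessed with surrogate data \citep{Torre}; see also the permutation tests of \citet{Albert} for two neurons. The usual Monte Carlo p-value based on $B$ surrogates cannot be smaller than $1/(B+1)$. Importance sampling can go further, but needs a proposal distribution adapted to the statistic \citep{Harrison}.

Two kinds of general inequality apply to $Y$ when spikes occur independently. Inequalities for disjoint occurrences \citep{Janson,BaronKahn} give a Poisson upper tail centred at $\E[X]$ rather than at $\E[Y]$. Over $M$ trials this error of centring is of order $M$, whereas the fluctuations are of order $\sqrt M$. Inequalities for certifiable or self-bounding functions \citep{Talagrand,BLM} are correctly centred, but lose a factor $L$. With $m=\E[Y]$, they give
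\[
\Var(Y)\leq Lm,\qquad \P(Y\geq m+t)\leq\exp\Big(-\frac{t^2}{2L(m+t)}\Big).
\]
In the Gaussian range, this amounts to replacing a p-value by its $L$-th root. The bounds below have neither defect.

\section{Study of the non-overlapping coincidence count}\label{sec:study}

The null hypothesis is
\[
(\cH_0)\qquad N_1,\dots,N_L\ \text{are independent.}
\]
We first work under one of the following assumptions. Neither requires stationarity.

\begin{assumption}\label{A:poisson}
Each $N_l$ is a Poisson process with an integrable rate $\lambda_l(t)$ on $[a,b]$.
\end{assumption}

\begin{assumption}\label{A:bernoulli}
Each $N_l$ is a Bernoulli process: it can fire only at finitely many fixed times, and does so independently, with arbitrary probabilities.
\end{assumption}

\subsection{Non-asymptotic properties}

Let $\Pi_\theta$ be a Poisson variable with mean $\theta$, and write
\[
G_k(\theta)=\P(\Pi_\theta\geq k),\qquad F_k(\theta)=\P(\Pi_\theta\leq k).
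\]
For $k\geq1$, $G_k$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. The \emph{implied means} of a random variable $Z$ with values in $\mathbb N=\{0,1,\dots\}$ are the numbers $\theta_k\in[0,\infty]$ defined by
\[
\P(Z\geq k)=G_k(\theta_k),\qquad k\geq1.
\]
They are all equal when $Z$ is Poisson.

\begin{thm}\label{thm:main}
Assume \ref{A:poisson} or \ref{A:bernoulli}. Under $\cH_0$, the implied means of $Y$ satisfy
\[
\theta_1\geq\theta_2\geq\theta_3\geq\cdots.
\]
Equivalently, if $\P(Y\geq j)\leq G_j(\theta)$ for some $j\geq1$ and $\theta\geq0$, then $\P(Y\geq k)\leq G_k(\theta)$ for all $k\geq j$.
\end{thm}

Thus a bound on one moderate tail probability can be extrapolated to the whole tail along a Poisson curve. Say that $Z$ is \emph{sub-Poissonian} if it has a finite mean $m$ and $\E[\varphi(Z)]\leq\E[\varphi(\Pi_m)]$ for every convex function $\varphi$.

\begin{cor}\label{cor:sub}
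Under the assumptions of Theorem \ref{thm:main}, $Y$ is sub-Poissonian. With $m=\E[Y]$, one has $\Var(Y)\leq m$, $\P(Y=0)\leq e^{-m}$ and, for every $k\in\mathbb N$,
\begin{equation}\label{eq:tails}
\P(Y\geq k)\leq e\,G_k(m),\qquad \P(Y\leq k)\leq e\,F_k(m).
\end{equation}
\end{cor}

The closest earlier result that we know comes from reliability theory. The number of renewals of a process whose lifetimes are ``new better than used'' is stochastically dominated by a Poisson variable, and its variance is at most its mean \citep[Chapter 6]{Barlow}. Non-overlapping coincidences do not form a renewal process, because unused spikes are carried over from one coincidence to the next. The formulation through implied means is borrowed from a conjecture of \citet[Conjecture 10.2]{Gladkov} on disjoint paths in percolation.

The classical Poisson limit for rare coincidences \citep{SB} shows that the theorem is sharp for every $L$.

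\begin{prop}\label{prop:sharp}
Let $\cC=\cC_\delta$ and let the trains be independent Poisson processes with a common constant rate $\lambda$. If $\delta\to0$ and $\lambda\to\infty$ in such a way that $\E[X]\to\theta\in(0,\infty)$, then $\E[Y]$ and each implied mean of $Y$ converge to $\theta$.
\end{prop}

\subsection{Independence test}

Suppose that $M\geq2$ independent and identically distributed (i.i.d.) trials are observed. Let $Y^{(k)}$ be the count in trial $k$, and let
\[
S=Y^{(1)}+\dots+Y^{(M)}.
\]
The mean of $S$ depends on $L$ unknown functions. To eliminate them, superpose the $M$ trains of each neuron and let $\cG$ be the $\sigma$-field generated by the $L$ \emph{pooled trains}. A \emph{surrogate} is obtained by sending each pooled spike, independently of the others, to a uniformly chosen trial, without changing its time or its neuron. Let $S^*$ be the total count of a surrogate, and set
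\[
\hat\mu=\E[S^*\mid\cG].
\]
This is a function of the data alone.

\begin{thm}\label{thm:cond}
Assume \ref{A:poisson}. Under $\cH_0$ and conditionally on $\cG$, the total count $S$ is sub-Poissonian with mean $\hat\mu$.
\end{thm}

So no correction is needed for the estimation of the rates. When $\hat\mu$ is too costly to compute, it can be replaced by any number $B\geq1$ of surrogates. With the convention $0\log0=0$, and $W_B(0,0)=0$, define
\[
W_B(s,s')=s\log\frac{(B+1)s}{s+s'}+s'\log\frac{(B+1)s'}{B(s+s')}.
\]

\begin{defin}[The non-overlapping UE test]\label{def:test}
Let $S'$ be the sum of the total counts of $B$ surrogates drawn independently. Set
\[
p=\min\big\{1,\ 2e\,G_S(\hat\mu),\ 2e\,F_S(\hat\mu)\big\},\qquad
p_B=\min\big\{1,\ 2e^{1-W_B(S,S')}\big\}.
\]
The symmetric test of level $\alpha$ rejects $\cH_0$ when $p\leq\alpha$. Its Monte Carlo version rejects $\cH_0$ when $p_B\leq\alpha$.
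\end{defin}

\begin{cor}\label{cor:level}
Assume \ref{A:poisson}. Under $\cH_0$, for all $L$, $\cC$, $M$, $B$, all firing rates and all $\alpha\in(0,1)$,
\[
\P(p\leq\alpha\mid\cG)\leq\alpha\qquad\text{and}\qquad\P(p_B\leq\alpha\mid\cG)\leq\alpha.
\]
\end{cor}

Apart from the factor $e$, $p$ is the symmetric Poisson p-value of the UE method, computed here from $S$ and $\hat\mu$. The Monte Carlo version is not limited by $1/(B+1)$. For instance, suppose that $S=8$ and that $B=1000$ surrogates give $S'=3$ in total. The usual Monte Carlo p-value is about $10^{-3}$, whereas $p_B\approx3\times10^{-21}$.

\begin{rem}\label{rem:jitter}
The proof only uses that, given $\cG$, the spikes are allocated to the trials independently and with known probabilities. If the trials are grouped into classes and the rates are only equal within each class, one may therefore pool and reallocate class by class. This also covers the null hypothesis of interval jitter \citep{Amarasingham}, under which spike times are independent and uniform given the numbers of spikes in fixed intervals. It suffices to cut each interval into equal segments and to treat them as the trials of one class. Coincidences that straddle two segments are then ignored.
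\end{rem}

\subsection{True positive rate}

Write $H(y,m)=y\log(y/m)-y+m$.

\begin{prop}\label{prop:power}
Let the trials be i.i.d., with any joint distribution of $N_1,\dots,N_L$ under which the total number of spikes has a finite second moment. Let $y=\E[Y]$. Let $m$ be the expected count for independent Poisson processes with the same mean measures, and suppose that $m>0$ and $y\neq m$. Then, as $M\to\infty$,
\begin{align*}
&\P(p\leq e^{-cM})\to1\quad\text{for every } c<H(y,m),\\
&\P(p_B\leq e^{-cM})\to1\quad\text{for every } c<W_B(y,Bm).
\end{align*}
Both exponents are positive, and the second tends to the first as $B\to\infty$.
\end{prop}

As an example, consider an injection model with arbitrary jitter. Start from independent Poisson trains, whose expected count is $m_0$. Draw an independent Poisson process on $\cC_\delta$ with total mass $\zeta$, and add the $l$-th coordinate of each of its points to $N_l$. Suppose that the resulting rates are at most $\lambda$. The injected coincidences use their own spikes, so $y\geq m_0+\zeta$. Among independent trains with the same rates, a given spike belongs to a coincidence with probability at most $L(\lambda\delta)^{L-1}$, so $m\leq m_0+L\zeta\cdot L(\lambda\delta)^{L-1}$. Hence
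\[
y-m\geq\zeta\,\big(1-L^2(\lambda\delta)^{L-1}\big).
\]
For $L=4$, $\lambda=20$ Hz and $\delta=10$ ms, the right-hand side exceeds $0.87\,\zeta$.

\section{Non-Poissonian framework and multiple testing}\label{sec:nonpoisson}

\subsection{Refractory periods and bursts}

Corollary \ref{cor:sub} cannot hold for all independent trains. Take two periodic trains with the same period $T>2\delta$ and independent uniform phases. Then $\P(Y=0)\geq1-2\delta/T$ on every window, although $\E[Y]$ grows with the length of the window. A bounded memory, however, can be removed exactly.

Fix $d\geq0$ and suppose that the trains are observed on $[a-d,b]$. Say that a train is \emph{free} at time $t$ if it has no spike in $[t-d,t)$.

\begin{assumption}\label{A:memory}
On $(a,b]$, each $N_l$ has a conditional intensity given its own past. Whenever $N_l$ is free at time $t$, this intensity equals $\lambda_l(t)$, where $\lambda_l$ is a deterministic integrable function.
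\end{assumption}

The functions $\lambda_l$ are unknown, and the intensity at the other times is unrestricted. This covers dead times, relative refractory periods and bursts. It covers all Hawkes processes with a self-interaction function supported in $[0,d]$, including the independent Hawkes trains that \citet{CL} examined by simulation.

Suppose that $M+M'$ i.i.d.\ trials are observed, the last $M'$ being designated in advance as spare trials. We build $M$ \emph{repaired trials} on $(a,b]$, one neuron at a time. At time $t$, each trial $k\leq M$ in which the neuron is free reads itself. The remaining trials $k\leq M$, in increasing order, read distinct spare trials in which the neuron is free, taken in increasing order. The repaired train number $k$ has a spike at $t$ if and only if the trial that it reads has one. The repair \emph{fails} if, for some neuron and some time, there are too few free spare trials.

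\begin{thm}\label{thm:memory}
Assume \ref{A:memory}. Compute $p$ and $p_B$ from the repaired trials, and set them to $1$ if the repair fails. Under $\cH_0$, for all $\alpha\in(0,1)$,
\[
\P(p\leq\alpha)\leq\alpha\qquad\text{and}\qquad\P(p_B\leq\alpha)\leq\alpha.
\]
\end{thm}

Suppose that the mean firing rates are at most $\lambda$. A train then fails to be free somewhere in a given interval of length $h$ with probability at most $\lambda(d+h)$. Cover $[a,b]$ by such intervals, with $h$ small, and apply Hoeffding's inequality. This shows that the probability of failure is exponentially small in the number of trials, as soon as the proportion of spare trials exceeds $\lambda d$ by a fixed margin. For $\lambda=20$ Hz and $d=3$ ms, $\lambda d$ is $6\%$.

\subsection{Multiple pattern test}

With $n$ recorded neurons and $J$ time windows, there are $K=J(2^n-n-1)$ hypotheses of independence. Our p-values are valid at all levels. Rejecting those below $\alpha/K$ therefore bounds the family-wise error rate by $\alpha$, for every $K$ and every $M$, under \ref{A:poisson} or, after repair, under \ref{A:memory}. The false discovery rate is controlled in the same generality by the procedure of \citet{BY}, which allows arbitrary dependence between p-values. Moreover, in the setting of Proposition \ref{prop:power}, the test based on $p$ still detects a given pattern with probability tending to $1$ when $K\leq e^{cM}$ and $c<H(y,m)$.

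\section{Conclusion}

For independent Poisson or Bernoulli trains, the non-overlapping coincidence count is sub-Poissonian (Theorem \ref{thm:main} and Corollary \ref{cor:sub}). For Poisson trials, it remains so once the rates are eliminated by conditioning (Theorem \ref{thm:cond}). This gives a UE test without binning which is valid for all sample sizes, levels and time-varying rates. Bounded memory can be accommodated without any approximation (Theorem \ref{thm:memory}).

The results are inequalities, so the test is conservative. We have not measured this effect on simulated or real data, and Proposition \ref{prop:power} does not cover repaired trials. On the mathematical side, we do not know whether Theorem \ref{thm:main} holds for sets $\cC$ that are not stable under minimum and maximum.

\section{Proofs}\label{sec:proofs}

We prove Theorem \ref{thm:main} for a wider class of counts. They are those for which a first occurrence can be found without looking at anything that is useful for the following ones.

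\begin{defin}\label{def:regen}
Let $E$ be a finite set and let $f$ be a non-decreasing function from the subsets of $E$ to $\mathbb N$. We call $f$ regenerative if, for every $U\subset E$, there is a procedure of the following kind. Given an unknown set $\omega\subset E$, it asks successively whether distinct elements of $U$ belong to $\omega$, and then stops and returns $\chi\in\{0,1\}$. Each question, the decision to stop and the value of $\chi$ are determined by the previous answers. For every $\omega$, if $U'$ is the set of elements of $U$ that were not queried, then
\begin{equation}\label{eq:regen}
f(\omega\cap U)=\chi\,\big(1+f(\omega\cap U')\big).
\end{equation}
\end{defin}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{thm}\label{thm:general}
Let $f$ be regenerative, and let $\omega$ contain the elements of $E$ independently, with arbitrary probabilities. Then the implied means of $f(\omega)$ are non-increasing.
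\end{thm}

\begin{proof}
For $U\subset E$, let $u_k(U)=\P(f(\omega\cap U)\geq k)$ and, for $k\geq1$, let $\theta_k(U)=G_k^{-1}(u_k(U))$. These quantities are continuous in the inclusion probabilities, so we may assume that all the latter are smaller than $1$. Equation \eqref{eq:regen} with $U=\emptyset$ gives $f(\emptyset)=0$. Hence all the $\theta_k(U)$ are finite.

We prove by induction on $k\geq1$ that
\begin{equation}\label{eq:induction}
\theta_{k+1}(U)\leq\theta_k(U)\quad\text{for all }U\subset E.
\end{equation}
Fix $k$. We may use that
\begin{equation}\label{eq:previous}
u_{k-1}(V)\geq G_{k-1}(\theta_k(V))\quad\text{for all }V\subset E.
\end{equation}
Indeed, both sides equal $1$ if $k=1$, and this is the induction hypothesis if $k\geq2$.

Fix $U$ and run the procedure of Definition \ref{def:regen}. Let $\tau\leq|U|$ be the number of questions. Let $\cF_t$ be generated by the first $\min(t,\tau)$ answers, and let $U_t$ be the set of elements of $U$ not yet queried at that stage. Given $\cF_t$, the elements of $U_t$ belong to $\omega$ independently, with their original probabilities. Set
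\[
Q_t=\P(f(\omega\cap U)\geq k\mid\cF_t),\qquad \vartheta_t=\theta_k(U_t).
\]
Then $(Q_t)$ is a martingale. As $f$ is non-decreasing,
\begin{equation}\label{eq:envelope}
\vartheta_{t+1}\leq\vartheta_t\qquad\text{and}\qquad Q_t\geq u_k(U_t)=G_k(\vartheta_t).
\end{equation}
Moreover $\vartheta_{t+1}$ is $\cF_t$-measurable, because it depends on the next question but not on its answer.

Consider the function
\[
\Psi(q,\vartheta)=G_{k+1}(\vartheta)+\frac{\vartheta}{k}\big(q-G_k(\vartheta)\big),
\]
which has the form of the martingales of \citet{AY}. Write $\pi_j(\vartheta)=\P(\Pi_\vartheta=j)$. Since $G_{j+1}'=\pi_j$ and $\vartheta\pi_{k-1}(\vartheta)=k\pi_k(\vartheta)$, we have
\[
\partial_\vartheta\Psi(q,\vartheta)=\frac{q-G_k(\vartheta)}{k}.
\]
By \eqref{eq:envelope}, this derivative is non-negative for $q=Q_t$ and $\vartheta\leq\vartheta_t$. As $\Psi$ is affine in $q$,
\[
\E[\Psi(Q_{t+1},\vartheta_{t+1})\mid\cF_t]=\Psi(Q_t,\vartheta_{t+1})\leq\Psi(Q_t,\vartheta_t).
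\]
Since $Q_0=G_k(\vartheta_0)$, it follows that
\begin{equation}\label{eq:super}
\E[\Psi(Q_\tau,\vartheta_\tau)]\leq\Psi(Q_0,\vartheta_0)=G_{k+1}(\theta_k(U)).
\end{equation}

We now claim that
\begin{equation}\label{eq:terminal}
\Psi(Q_\tau,\vartheta_\tau)\geq\P(f(\omega\cap U)\geq k+1\mid\cF_\tau).
\end{equation}
If $\chi=0$, then $Q_\tau=0$, so $\vartheta_\tau=0$ by \eqref{eq:envelope}, and both sides vanish. If $\chi=1$, then by \eqref{eq:regen} the right-hand side equals $u_k(U_\tau)=G_k(\vartheta_\tau)$. Also $Q_\tau=u_{k-1}(U_\tau)\geq G_{k-1}(\vartheta_\tau)$ by \eqref{eq:previous}. Therefore
\[
\Psi(Q_\tau,\vartheta_\tau)\geq G_{k+1}(\vartheta_\tau)+\frac{\vartheta_\tau}{k}\,\pi_{k-1}(\vartheta_\tau)
=G_{k+1}(\vartheta_\tau)+\pi_k(\vartheta_\tau)=G_k(\vartheta_\tau),
\]
which proves \eqref{eq:terminal}. Taking expectations and using \eqref{eq:super} gives $u_{k+1}(U)\leq G_{k+1}(\theta_k(U))$. This is \eqref{eq:induction}.
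\end{proof}

\begin{lem}\label{lem:regen}
Let $E$ be the disjoint union of finite sets $E_1,\dots,E_L$ of possible spikes of the $L$ neurons. For $A\subset E$, let $f(A)$ be the non-overlapping coincidence count of the spikes in $A$. Then $f$ is regenerative.
\end{lem}

\begin{proof}
Order each $E_l$ by time, breaking ties arbitrarily, and order $\prod_lE_l$ coordinatewise. By the assumption on $\cC$, if $z$ and $z'$ are coincidences, so are their minimum $z\wedge z'$ and their maximum $z\vee z'$. Hence a set $A$ that contains a coincidence contains a least one, $z(A)$. We identify a coincidence with its set of $L$ spikes. We first show, by the usual uncrossing argument, that
\begin{equation}\label{eq:greedy}
f(A)=1+f(A\setminus z(A)).
\end{equation}
The inequality $\geq$ is clear. Conversely, let $z^1,\dots,z^r$ be disjoint coincidences in $A$, with $r=f(A)$. For $j=2,\dots,r$ in turn, replace $(z^1,z^j)$ by $(z^1\wedge z^j,z^1\vee z^j)$. Each step only exchanges some coordinates, so the family stays disjoint. At the end, $z^1$ is strictly smaller than each other $z^j$ in every coordinate. As $z(A)\leq z^1$, the coincidences $z^2,\dots,z^r$ avoid $z(A)$. This proves \eqref{eq:greedy}.

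Here is the procedure for a given $U$. After $t$ questions, let $A_t$ be the set $U$ without the spikes that have been found to be absent from $\omega$.
\begin{enumerate}
\item If $A_t$ contains no coincidence, stop with $\chi=0$.
\item Otherwise, if all the spikes of $z(A_t)$ have been queried, stop with $\chi=1$.
\item Otherwise, query the unqueried spike of $z(A_t)$ with the smallest neuron index.
\end{enumerate}
At all times $\omega\cap U\subset A_t$, so \eqref{eq:regen} holds when $\chi=0$.

Suppose that the procedure stops at time $\tau$ with $\chi=1$, and let $z=z(A_\tau)$. Then $z\subset\omega\cap U\subset A_\tau$, so $z=z(\omega\cap U)$. The sets $A_t$ decrease, so $z(A_t)\leq z$ for all $t\leq\tau$. Thus every queried spike of neuron $l$ is at most $z_l$. On the other hand, a coincidence contained in $(\omega\cap U)\setminus z$ is strictly larger than $z$ in every coordinate. It therefore consists of unqueried spikes. Hence $f((\omega\cap U)\setminus z)=f(\omega\cap U')$, and \eqref{eq:greedy} gives \eqref{eq:regen}.
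\end{proof}

Theorem \ref{thm:general} and Lemma \ref{lem:regen} prove Theorem \ref{thm:main} under \ref{A:bernoulli}. To pass to Poisson processes, we use a form of the classical limit theorem for thinned superpositions.

\begin{lem}\label{lem:pool}
Consider $M$ i.i.d.\ trials in which the total number $R$ of spikes has a finite second moment. Let $N^*$ be obtained by keeping each pooled spike independently with probability $1/M$. Let $N^0$ consist of $L$ independent Poisson processes with the same mean measures as $N_1,\dots,N_L$. For every bounded measurable function $g$,
\[
\E[g(N^*)\mid\cG]\longrightarrow\E[g(N^0)]\quad\text{in }L^1\text{ as }M\to\infty.
\]
The same holds for $g=Y$.
\end{lem}

\begin{proof}
Let $\xi$ be a point process with $|\xi|$ points, whose mean measure $\kappa$ has mass $|\kappa|\leq1$. Compare it with the process that has the same mean measure and at most one point. The empty configuration is at least as likely under $\xi$. On one-point configurations, the law of $\xi$ is dominated by $\kappa$ and falls short of it by a total mass $\E[|\xi|\mathbf 1_{|\xi|\geq2}]$. So the total variation distance between the two processes is at most $\E[|\xi|(|\xi|-1)]$. The same argument applies to the Poisson process with mean measure $\kappa$. Hence $\xi$ is within distance $\E[|\xi|(|\xi|-1)]+|\kappa|^2$ of that Poisson process.

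Let $N^{**}$ be a second thinning, independent of $N^*$ given the data. View $(N^*,N^{**})$ as one point process on $2L$ copies of $[a,b]$. It is the sum of $M$ independent contributions, one from each trial. Given $R$, the size of a contribution is binomial with parameters $2R$ and $1/M$. Therefore, for $M\geq2\E[R]$, the pair $(N^*,N^{**})$ is within distance $8\E[R^2]/M$ of two independent copies of $N^0$. The first two moments of $\E[g(N^*)\mid\cG]$ are $\E[g(N^*)]$ and $\E[g(N^*)g(N^{**})]$. They converge to $\E[g(N^0)]$ and to its square, which proves the claim for bounded $g$.

Finally, $Y(N^*)$ is at most the number of points of $N^*$, whose second moment is bounded uniformly in $M$. The case $g=Y$ follows by truncation.
\end{proof}

Now assume \ref{A:poisson} and $\cH_0$, so that $N^0$ has the law of $(N_1,\dots,N_L)$. Given $\cG$, the thinning $N^*$ consists of independent Bernoulli processes. Hence
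\[
\P(Y(N^*)\geq k+1\mid\cG)\leq G_{k+1}\circ G_k^{-1}\big(\P(Y(N^*)\geq k\mid\cG)\big).
\]
The function $G_{k+1}\circ G_k^{-1}$ is continuous on $[0,1]$. Letting $M\to\infty$ and applying Lemma \ref{lem:pool} gives $\theta_{k+1}\leq\theta_k$. \qed

\subsection{Proof of Corollary \ref{cor:sub}}

Let $\Delta_k=G_k(m)-\P(Y\geq k)$ for $k\geq1$. These numbers sum to $0$. By Theorem \ref{thm:main}, if one of them is non-negative, so are all the following ones. Thus, for all $j\in\mathbb N$,
\[
\E[(\Pi_m-j)_+]-\E[(Y-j)_+]=\sum_{k>j}\Delta_k\geq0.
\]
On $\mathbb N$, a convex function is an affine function plus a non-negative combination of the functions $x\mapsto(x-j)_+$. Hence $Y$ is sub-Poissonian. The choices $\varphi(x)=x^2$ and $\varphi(x)=(1-x)_+$ give the bounds on $\Var(Y)$ and on $\P(Y=0)$.

The bounds \eqref{eq:tails} hold for every sub-Poissonian variable, by a known argument \citep[see][]{Bentkus} which we recall. Assume $m>0$ and omit it from the notation. The ratio $G_j/\pi_j=\sum_{i\geq0}m^ij!/(j+i)!$ decreases with $j$, so the sequence $(G_j)_{j\in\mathbb Z}$ is log-concave. With $\rho=\log(G_k/G_{k+1})>0$, this gives $G_j\leq G_ke^{-\rho(j-k)}$ for all $j\in\mathbb Z$. Hence $\P(\Pi_m>x)\leq G_ke^{-\rho(x-k)}$ for all real $x$. With $c=k-1/\rho$,
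\[
\P(Y\geq k)\leq\rho\,\E[(Y-c)_+]\leq\rho\int_c^\infty\P(\Pi_m>x)\,dx\leq e\,G_k.
\]
Likewise $F_j/\pi_j=\sum_{i=0}^jm^{-i}j!/(j-i)!$ increases with $j$, so $(F_j)$ is log-concave. With $\rho=\log(F_{k+1}/F_k)>0$, we get $\P(\Pi_m<x)\leq F_ke^{\rho(x-k)}$. With $c=k+1/\rho$,
\[
\P(Y\leq k)\leq\rho\,\E[(c-Y)_+]\leq\rho\int_{-\infty}^c\P(\Pi_m<x)\,dx\leq e\,F_k.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

We have $\E[X]=\lambda^L\big(L(b-a)\delta^{L-1}-(L-1)\delta^L\big)$ \citep[Theorem 3.1 and Proposition 3.1]{CL}. So $\lambda^L\delta^{L-1}$ is bounded and $\lambda\delta\to0$. The difference $X-Y$ is at most the number of pairs of distinct coincidences that share a spike. Such a pair consists of $L+j$ spikes, with $1\leq j\leq L-1$, in an interval of length $2\delta$. Hence
\[
0\leq\E[X-Y]\leq\sum_{j=1}^{L-1}O(\lambda^{L+j}\delta^{L+j-1})\longrightarrow0,
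\]
and $\E[Y]\to\theta$.

Cut $[a,b]$ into $J$ equal intervals. Their counts are independent, their sum is at most $Y$, and by the same argument their means tend to $\theta/J$. By Corollary \ref{cor:sub}, each of them is positive with probability at least $1-e^{-\theta/J}-o(1)$. Comparing $Y$ with a binomial variable and then letting $J\to\infty$, we obtain $\liminf\P(Y\geq k)\geq G_k(\theta)$ for all $k$. But $\sum_{k\geq1}\P(Y\geq k)$ tends to $\theta=\sum_{k\geq1}G_k(\theta)$. Fatou's lemma then forces $\P(Y\geq k)\to G_k(\theta)$ for each $k$. \qed

\subsection{Proofs of Theorem \ref{thm:cond} and Corollary \ref{cor:level}}

\begin{thm}\label{thm:alloc}
Let $E$ and $f$ be as in Lemma \ref{lem:regen}. Send each $v\in E$, independently of the others, to one of $M$ trials, choosing trial $k$ with probability $q_{v,k}$. Let $\omega_k$ be the set of spikes sent to trial $k$. Then $S=\sum_kf(\omega_k)$ is sub-Poissonian.
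\end{thm}

\begin{proof}
We compare $S$ with a sum of independent variables. This is an instance of the comparison theorem of \citet{Shao} for negatively associated variables, but a direct proof is short.

Regard $S$ as a function of the array $\xi_{v,k}=\mathbf 1_{v\in\omega_k}$, whose rows are independent. Replace the rows, one at a time, by rows of independent Bernoulli variables with the same parameters $q_{v,k}$. When row $v$ is replaced, condition on all the other rows. Then $S=s+D$, where $s$ is fixed and $D=\sum_kc_k\xi_{v,k}$ with fixed $c_k\in\{0,1\}$. The replacement does not change the mean of $D$. For convex $\varphi$ and $D\in\mathbb N$,
\[
\varphi(s+D)\geq\varphi(s)+D\,\big(\varphi(s+1)-\varphi(s)\big),
\]
with equality when $D\in\{0,1\}$, which is always the case before the replacement. So the replacement preserves $\E[S]$ and does not decrease $\E[\varphi(S)]$.

After all the replacements, the variables $f(\omega_k)$ are independent. Each is sub-Poissonian by Corollary \ref{cor:sub} under \ref{A:bernoulli}. A sum of independent sub-Poissonian variables is sub-Poissonian, as one sees by replacing its terms by Poisson variables one at a time.
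\end{proof}

Assume \ref{A:poisson} and $\cH_0$. By the colouring theorem for Poisson processes, given $\cG$, the trial labels of the pooled spikes are independent and uniform. So the data have the same conditional law as a surrogate, and Theorem \ref{thm:cond} follows from Theorem \ref{thm:alloc}.

To prove Corollary \ref{cor:level}, we work conditionally on $\cG$. If $\hat\mu=0$, then $S=S'=0$ and $p=p_B=1$. Assume $\hat\mu>0$, and let $k$ be the smallest integer with $2eG_k(\hat\mu)\leq\alpha$. By \eqref{eq:tails}, applied to the sub-Poissonian variable $S$,
\[
\P(2eG_S(\hat\mu)\leq\alpha)=\P(S\geq k)\leq eG_k(\hat\mu)\leq\alpha/2.
\]
The lower tail is treated in the same way, which proves the claim for $p$.

The variables $S$ and $S'$ are independent and sub-Poissonian, with means $\hat\mu$ and $B\hat\mu$. Let $Z$ and $Z'$ be independent Poisson variables with these means. Given $Z+Z'=r$, the variable $Z$ is binomial with parameters $r$ and $1/(B+1)$. Moreover, $W_B(Z,Z')$ is $r$ times the Kullback--Leibler divergence between the Bernoulli laws with parameters $Z/r$ and $1/(B+1)$. Chernoff's bound on each side gives $\P(W_B(Z,Z')\geq x)\leq2e^{-x}$ for all $x\geq0$.

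The function $W_B$ is convex, because $(x,y)\mapsto x\log(x/y)$ is. For $w\geq1$, we may therefore replace $S$ by $Z$ and then $S'$ by $Z'$ to obtain
\begin{align*}
\P(W_B(S,S')\geq w)&\leq\E[(W_B(S,S')-w+1)_+]\\
&\leq\E[(W_B(Z,Z')-w+1)_+]\leq\int_{w-1}^\infty2e^{-x}\,dx=2e^{1-w}.
\end{align*}
Taking $w=1+\log(2/\alpha)$ proves the claim for $p_B$. \qed

\subsection{Proof of Proposition \ref{prop:power}}

By the law of large numbers, $S/M\to y$. Given $\cG$, each trial of a surrogate has the law of $N^*$. Hence $\hat\mu/M=\E[Y(N^*)\mid\cG]\to m$ in $L^1$, by Lemma \ref{lem:pool}. Chernoff's bound for the Poisson law gives
\[
p\leq2e\,\exp\big(-M\,H(S/M,\hat\mu/M)\big),
\]
and the first claim follows from the continuity of $H$ at $(y,m)$.

Theorem \ref{thm:alloc} applies to the surrogates whether or not $\cH_0$ holds. So, given $\cG$, $S'$ has mean $B\hat\mu$ and variance at most $B\hat\mu$. Thus $S'/M\to Bm$ in probability. As $W_B$ is continuous and homogeneous of degree one, $W_B(S,S')/M\to W_B(y,Bm)$ in probability, which gives the second claim. The properties of the two exponents are read from their formulas. \qed

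\subsection{Proof of Theorem \ref{thm:memory}}

We use the multivariate form of Watanabe's theorem \citep[Chapter II]{Bremaud}: counting processes that have no common jumps, and have deterministic intensities with respect to a common filtration, are independent Poisson processes.

For each neuron $l$, introduce $M$ auxiliary Poisson trains with rate $\lambda_l(t)$, independent of each other and of the data. Place them after the spare trials and declare them free at all times. With these extra trains, the repair never fails. Let $N_l^{(j)}$ denote the $j$-th train of neuron $l$, real or auxiliary, and consider the filtration generated by all these trains. Under $\cH_0$ they are independent. So their conditional intensities are unchanged in this filtration, and almost surely no two of them have a common spike time in $(a,b]$.

Let $r_{l,k}(t)$ be the index of the train read at time $t$ by the repaired train number $k$ of neuron $l$. It is a function of the left-continuous adapted processes $N_l^{(j)}([t-d,t))$, so it is predictable. The repaired train is
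\[
\widetilde N_l^{(k)}(dt)=\sum_j\mathbf 1_{\{r_{l,k}(t)=j\}}\,N_l^{(j)}(dt).
\]
The train that it reads is always free, so its intensity is $\lambda_l(t)$. Distinct repaired trains read distinct trains at each time, so they have no common jumps. By Watanabe's theorem, the $\widetilde N_l^{(k)}$ are independent Poisson processes with rates $\lambda_l(t)$.

Corollary \ref{cor:level} thus applies to the p-values computed from these trains. If the actual repair does not fail, no auxiliary train is ever read, and the reported p-values are these ones. If it fails, they equal $1$. This proves the theorem. \qed

\end{document}
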